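# Singular continuous limits for sparse patterned $XX^T$ matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a $p\times n$ patterned matrix whose inputs are i.i.d. Bernoulli variables with success probability asymptotic to $\lambda/n$, and let $p/n\to y$, where $0<\lambda,y<\infty$. Bose and Sen showed that the expected spectral distribution of $AA^T$ converges to a law $\mu_A$, which they described by its moments. We ask whether $\mu_A$ consists only of atoms and a density.

For the asymmetric Hankel and asymmetric reverse circulant patterns the answer is no, for every $\lambda$ and $y$. The continuous part of $\mu_A$ charges sets of arbitrarily small Hausdorff dimension. For the asymmetric Hankel pattern this happens in every subinterval of $(0,\infty)$.

For five other patterns, at specified aspect ratios, we prove a weaker statement: with positive probability, the *random* limit of the spectral distribution has a singular continuous part.

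## 1. Introduction

The *empirical spectral distribution* (ESD) $\mu_M$ of a real symmetric matrix $M$ is the uniform probability measure on its eigenvalues, counted with multiplicity. When $M$ is random, $\mathbb E\mu_M$ is the *expected* ESD (EESD). A weak limit of either is called a *limiting spectral distribution* (LSD). Every LSD is the sum of an atomic part, an absolutely continuous part and a *singular continuous* part. The last has no atoms and is carried by a Lebesgue null set.

We consider $S_A=AA^T$, where $A=(x_{L_A(i,j)})$ is $p\times n$ and $L_A$ is one of the following link functions from [8].

| Matrix | Link function |
|---|---|
| Asymmetric Hankel, $H$ | $i+j$ if $i\ge j$, and $-(i+j)$ if $i<j$ |
| Asymmetric reverse circulant, $R$ | $(i+j-2)\bmod n$ if $i\le j$, and its negative if $i>j$ |
| Symmetric Hankel, $H^{(s)}$ | $i+j$ |
| Symmetric reverse circulant, $R^{(s)}$ | $(i+j-2)\bmod n$ |
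| Toeplitz, $T$ and $T^{(s)}$ | $i-j$ and $\lvert i-j\rvert$ |
| Circulant, $C$ | $(j-i)\bmod n$ |

Bose, Gangopadhyay and A. Sen [7] obtained the LSD of $S_A/n$ for centred i.i.d. inputs of finite variance. Bose and P. Sen [8, Theorem 2.2] proved convergence of the EESD for much more general inputs, including sparse Bernoulli inputs. We ask whether the limit in the sparse case can have a singular continuous part. Two lines of earlier work bear on this.

(a) For sparse matrices with independent entries, the basic example is the Erdős–Rényi graph of constant mean degree. Its LSD has an atom at every totally real algebraic integer [15]. It has a continuous part exactly when the mean degree exceeds one [6], and an absolutely continuous part when the mean degree is large [1].

(b) For patterned matrices, Sen and Virág [16] proved that the symmetric Toeplitz LSD has a bounded density when the inputs have finite variance. Banerjee and Bose [2] showed that the ESDs of square symmetric sparse patterned matrices have random limits. They found these explicitly for the circulant and reverse circulant; see also [4]. Biswas and Sen [5] constructed a random limit for heavy-tailed Toeplitz matrices and asked whether it is absolutely continuous.

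We know of no earlier example of a singular continuous part in these models. Our starting point is that three non-zero inputs can turn $A^TA$ into a quasi-periodic chain. The difficulty is that $\mu_A$ averages over the frequency of this chain, and an average of singular measures can have a density. We construct one small set that carries the spectral mass near $3/2$ for almost all frequencies simultaneously.

## 2. Main results

**Assumption A.** For each $n$ the inputs $x_l$ are i.i.d. Bernoulli variables. As $n\to\infty$, we have $n\,\mathbb P(x_l=1)\to\lambda\in(0,\infty)$ and $p/n\to y\in(0,\infty)$.

Let $\mu_A$ be the limit of the EESD of $S_A$. We write $\dim$ for Hausdorff dimension.

**Theorem 2.1.** *Suppose Assumption A holds. Let $I$ be a non-empty open interval, and suppose that either*

*(a) $A$ is $H$ or $R$, and $3/2\in I$; or*

*(b) $A=H$ and $I\subset(0,\infty)$.*

*Then for every $d>0$ there is a Borel set $Z\subset I$ that contains no atom of $\mu_A$ and satisfies*
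$$\dim Z<d,\qquad \mu_A(Z)>0 .$$
*In particular, $\mu_H$ and $\mu_R$ have non-zero singular continuous parts, and that of $\mu_H$ has support $[0,\infty)$.*

Under Assumption A the ESD itself converges in distribution to a random measure $\mu_A^{\mathcal U}$ with mean $\mu_A$ (see Section 3.1). Our second result concerns this random limit.

**Theorem 2.2.** *Suppose Assumption A holds.*

*(a) In each of the following cases, with positive probability $\mu_A^{\mathcal U}$ has a non-zero continuous part and is supported on a compact Lebesgue null set:*

- *(i) $A$ is $C$ or $R^{(s)}$, and $y>1$ is not an integer;*
- *(ii) $A=T^{(s)}$ and $y=1$;*
- *(iii) $A$ is $T$ or $H^{(s)}$, and $y\ne1$.*

*(b) If $A$ is $C$ or $R^{(s)}$ and $y$ is an integer, then $\mu_A$ has no singular continuous part, and almost surely neither does $\mu_A^{\mathcal U}$.*

**Remark 2.1.** The proof of Theorem 2.1 uses a special feature of $H$ and $R$: a run of equal entries stops at the main diagonal. We do not know whether the mean $\mu_A$ has a singular continuous part in the cases of Theorem 2.2(a).

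## 3. Details for $S_H$ and $S_R$

### 3.1 Preliminaries

**Limit kernel.** Define $\bar L_A(x,z)$ for $0<x<y$ and $0<z<1$ from $L_A(i,j)$ as follows: write $(x,z)$ for $(i,j)$, reduce modulo $1$ instead of modulo $n$, and drop the constant $2$.

A *configuration* is a finite set $U\subset[-1-y,1+y]$. It is *generic* if its elements and $1$ are rationally independent. Its *kernel* is
$$\mathbf A(x,z)=\mathbf 1\{\bar L_A(x,z)\in U\}.$$
This is a matrix with a continuum of rows and columns, each containing a bounded number of ones. It acts on $\ell^2$ spaces with counting measure.

**Density of states.** Let $K$ be a bounded symmetric matrix of this kind, indexed by an interval $X$. Write $\rho_v$ for its spectral measure at $\delta_v$, and put
$$\nu_K=\int_X\rho_v\,dv .$$
In all our examples the moments of $\rho_v$ are step functions of $v$. Conventions at endpoints affect only countably many $\rho_v$, so we choose them freely.

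**Lemma 3.1.** *Let $U=\{u_1,\dots,u_k\}$ be generic. Suppose the inputs are $1$ at $l_1,\dots,l_k$ and $0$ elsewhere, where $l_i/n\to u_i$, and let $p/n\to y$. Then the ESD of $S_A$ converges to $\mu_A^U:=y^{-1}\nu_{\mathbf A\mathbf A^T}$. On $(0,\infty)$ this measure equals $y^{-1}\nu_{\mathbf A^T\mathbf A}$.*

Under Assumption A, the set $\{l/n: x_l=1,\ |l|\le n+p\}$ converges in distribution to a Poisson process $\mathcal U$ of intensity $\lambda$ on $[-1-y,1+y]$. This process is almost surely generic. By Lemma 3.1 and the Skorokhod representation, the ESD converges in distribution to $\mu_A^{\mathcal U}$, and
$$\mu_A=\mathbb E\,\mu_A^{\mathcal U}.\tag{3.1}$$
Any set of $k$-point configurations with positive Lebesgue measure has positive probability under $\mathcal U$.

We also need the standard existence result for generalised eigenfunctions.

**Lemma 3.2.** *Let $K$ be a bounded real symmetric matrix on a countable set, with finitely many non-zero entries in each row. Let $c_v>0$ be summable weights. For every index $w$ and $\rho_w$-almost every $E$, there is a real function $f\ne0$ with $Kf=Ef$ and $|f(v)|=O(c_v^{-1/2})$.*

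Both lemmas are proved in the Appendix.

Finally, let $\|x\|_{\mathbb T}$ be the distance from $x$ to $\mathbb Z$. For an interval $I$, a real $\theta$ and an integer $j\neq0$, counting periods gives
$$\big|\{\alpha\in I:\|\theta+j\alpha\|_{\mathbb T}\le\delta\}\big|\le2\delta\,(|I|+1/|j|).\tag{3.2}$$

### 3.2 Relation to existing results on one-dimensional operators

For Sturmian Schrödinger operators, a large trace invariant forces a small spectral dimension at typical frequencies; see Liu and Wen [14] and Cao and Qu [9]. The trace (3.5) below plays the same role. Those results treat one frequency at a time and use the Sturmian band structure. Our chain has four letters, and its coefficients have a pole in the spectral parameter.

Measuring transfer matrices by sums of squares of solutions goes back to Jitomirskaya and Last [13]. Proving singularity by counting the eigenvalues of all finite pieces is an idea of Carmona, Klein and Martinelli [10].

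### 3.3 Proofs

#### 3.3.1 The chain produced by three inputs

Let $0<2\eta<\alpha<1/2$, and put
$$\beta_0=0,\quad\beta_1=\eta,\quad\beta_2=\eta+\tfrac{1-\alpha}2,\quad\beta_3=\beta_2+\tfrac12,\quad\beta_4=1 .$$
These numbers increase. Define a symmetric matrix $K=K_{\alpha,\eta}$ on $[0,1+\beta_2)$ as follows.

- Its diagonal is $3$ on $[0,\beta_3)$, $2$ on $[\beta_3,1+\beta_1)$, and $1$ elsewhere.
- For $z<z'$, we have $K(z,z')=1$ if $z'-z\in\{1-\alpha,1\}$, or if $z'-z=\alpha$ and $z'<1+\beta_1$. All other entries vanish.

For $h>0$ put
$$(u_1,u_2,u_3)=2h\,(\beta_3,\ 1+\beta_1,\ 1+\beta_2).$$
Then $u_2-u_1=h\alpha$, $u_3-u_1=h$ and $u_3<\min(3h,2u_1)$. The map $(h,\alpha,\eta)\mapsto(u_1,u_2,u_3)$ is a diffeomorphism onto an open set.

**Lemma 3.3.** *Let $U=\{u_i\}$ if $A=H$. If $A=R$, let $U=\{-u_i\}$ when $y<1$ and $U=\{1-u_i\}$ when $y\ge1$. There is $h_0(y)>0$ such that, if $h<h_0$ and $U$ is generic, then $\mu_A^U\ge(h/y)\,\nu_K$ on $(0,\infty)$.*

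*Proof.* Let $\mathbf B(x,z)=\mathbf 1\{x\ge z>0,\ x+z\in\{u_1,u_2,u_3\}\}$. Column $z$ contains a one for each $i$ with $z\le u_i/2$. Columns $z<z'$ share a row exactly when $z'-z=u_j-u_i$ and $z'\le u_j/2$ for some $i<j$. So $\mathbf B^T\mathbf B$ is $K$ with its indices multiplied by $h$. It suffices to show that $\mathbf B$ is a direct summand of $\mathbf A$.

For $H$, the kernel consists of $\mathbf B$ and zeros once $u_3<\min(1,y)$.

For $R$ with $y<1$, the kernel consists of $\mathbf B$ and further ones where $x+z=1+u_i$ and $x>z$. These have $x>1/2$ and $z>1-y$. They share no row or column with $\mathbf B$ once $u_3<\min(y,1-y)$.

For $R$ with $y\ge1$, take $u_3<1/2$. The ones lie where $x\le z$ and $x+z$ equals $1-u_i$ or $2-u_i$. The second family becomes $\mathbf B$ under $(x,z)\mapsto(1-x,1-z)$. It has $x>1/2$ and $z\ge1-u_3/2>1-u_1$. The first family has $x<1/2$ and $z<1-u_1$. ∎

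From now on $\alpha$ is irrational. For $z\in[0,1)$ and $j\in\mathbb Z$, let $z_j=(z+j\alpha)\bmod1$. Define the *letter* $\omega_j\in\{0,1,2,3\}$ by $z_j\in[\beta_{\omega_j},\beta_{\omega_j+1})$. When $\omega_j\in\{0,1\}$, the point $z_j'=1+z_j$ is also an index of $K$.

The points $z_j$ and $z_j'$ form the *chain* of $z$, and $K$ is the direct sum of its restrictions to chains. Since $\eta<\alpha$ and $\beta_2<1-\alpha<1-\alpha+\eta<\beta_3$, each chain has the following structure.

- The vertex $z_j$ is joined to $z_{j\pm1}$. Its diagonal entry is $2$ if $\omega_j=3$, and $3$ otherwise.
- If $\omega_j=1$, then $z_j'$ has diagonal entry $1$ and is joined exactly to $z_j$ and $z_{j+1}$.
- If $\omega_j=0$, then $z_j'$ has diagonal entry $2$ and is joined exactly to $z_{j-1},z_j,z_{j+1}$. In this case $\omega_{j-1}=2$.

*Site* $j$ is $\{z_j,z_j'\}$ if $\omega_j=0$, and $\{z_j\}$ otherwise. For a function $f$ on the chain, let $\phi_j$ be the sum of $f$ over site $j$.

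Let $W=\{E:0<|E-3/2|<1/10\}$. For $E\in W$ put
$$a_0=\frac{E^2-E-1}{2E-3},\quad a_1=a_2=E-1,\quad a_3=E,\qquad t_1=\frac E{E-1},\quad t_0=t_2=t_3=1 .$$

**Lemma 3.4.** *For $E\in W$, the map $f\mapsto\phi$ is a bijection from the solutions of $Kf=Ef$ on a chain onto the solutions of*
$$r_j+r_{j-1}=a_{\omega_j}\phi_j,\qquad\text{where } r_j:=t_{\omega_j}(\phi_j+\phi_{j+1}).\tag{3.3}$$
*No growth condition is imposed on either side. If $\phi_j=0$, then $f$ vanishes on site $j$.*

*Proof.* If $\omega_j=1$, then $\omega_{j+1}\ne0$, and the equation at $z_j'$ reads $f(z_j')=(\phi_j+\phi_{j+1})/(E-1)$. Substitute these values in the equation at any $z_j$ with $\omega_j\ne0$. It becomes
$$r_j+r_{j-1}=(E-K(z_j,z_j)+2)\,\phi_j ,$$
which is (3.3).

If $\omega_j=0$, the two equations on site $j$ are
$$\begin{pmatrix}E-3&-1\\-1&E-2\end{pmatrix}\begin{pmatrix}f(z_j)\\ f(z_j')\end{pmatrix}=(\phi_{j-1}+\phi_{j+1})\begin{pmatrix}1\\1\end{pmatrix}.$$
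The determinant $E^2-5E+5$ does not vanish on $W$. So the equations are equivalent to
$$\big(f(z_j),f(z_j')\big)=\frac{(E-1,\ E-2)}{2E-3}\,\phi_j,\qquad \phi_{j-1}+\phi_{j+1}=\frac{E^2-5E+5}{2E-3}\,\phi_j .$$
The last coefficient is $a_0-2$, and $t_{\omega_{j-1}}=t_{\omega_j}=1$. This gives (3.3) again. ∎

With $\Phi_j=(\phi_j,r_{j-1})^T$, equation (3.3) becomes
$$\Phi_{j+1}=M_{\omega_j}\Phi_j,\qquad M_i=\begin{pmatrix}a_i/t_i-1&-1/t_i\\ a_i&-1\end{pmatrix}\in SL_2(\mathbb R).\tag{3.4}$$
Multiplying out gives
$$\tau(E):=\operatorname{Tr}(M_1M_0^{-1})=2+(a_1-a_0)\Big(\frac1{t_0}-\frac1{t_1}\Big)=2+\frac{(E-2)^2}{E(2E-3)} .\tag{3.5}$$
Thus $|\tau(E)|\to\infty$ as $E\to3/2$. This pole supplies a large coupling, although $A$ contains only zeros and ones.

**Lemma 3.5.** *(i) The measure $\nu_K$ has no atom in $W$.*

*(ii) For every non-empty open interval $J\subset W$ there is $\alpha_0>0$ such that $\nu_K(J)>0$ whenever $\alpha<\alpha_0$.*

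*Proof.* (i) Fix $E\in W$. Let $g(z)=\rho_z(\{E\})+\rho_{1+z}(\{E\})$, omitting the second term when $z\ge\beta_2$. By Lemma 3.4 the eigenspace on each chain has dimension at most two, so $\sum_jg(z_j)\le2$. Each term has integral $\nu_K(\{E\})$ over $z\in[0,1)$. Hence this integral is zero.

(ii) Write the midpoint of $J$ as $E=3+2\cos\theta$. The letter $2$ occupies an interval of length $1/2$, so every chain contains at least $1/(2\alpha)-1$ consecutive letters $2$. Put $f(z_j)=e^{\mathrm ij\theta}$ on such a run and $f=0$ elsewhere.

Then $(K-E)f$ is supported near the two ends of the run, and its norm is bounded by an absolute constant. For small $\alpha$, therefore, the spectrum of every chain meets $J$. But if $\nu_K(J)=0$, then $\rho_v(J)=0$ at every vertex of almost every chain. This is a contradiction. ∎

#### 3.3.2 Growth of transfer matrices

For a word $\mathbf w=w_1\cdots w_m$ in the four letters, let $M_{\mathbf w}=M_{w_m}\cdots M_{w_1}$. Define
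$$P(\mathbf w)=\sum_{\mathbf x}M_{\mathbf x}^TM_{\mathbf x},\qquad D(\mathbf w)=\det P(\mathbf w),$$
where $\mathbf x$ runs over all prefixes of $\mathbf w$, including the empty word and $\mathbf w$. Note that $D(\mathbf w)\ge1$.

**Lemma 3.6.** *If $\mathbf v$ occurs as a block of $\mathbf w$, then $D(\mathbf w)\ge D(\mathbf v)$. If both $\mathbf v0\mathbf v'$ and $\mathbf v1\mathbf v'$ occur as blocks of $\mathbf w$, then*
$$D(\mathbf w)\ge\tfrac12|\tau(E)|\,\min\big(D(\mathbf v),D(\mathbf v')\big).$$

*Proof.* Suppose $\mathbf{xv}$ is a prefix of $\mathbf w$. Dropping terms gives $M_{\mathbf x}^TP(\mathbf v)M_{\mathbf x}\le P(\mathbf w)$ as quadratic forms, which proves the first claim. The two eigenvalues of the left side relative to the right side are at most $1$, and their product is $D(\mathbf v)/D(\mathbf w)$. Hence
$$\frac{D(\mathbf v)}{D(\mathbf w)}P(\mathbf w)\le M_{\mathbf x}^TP(\mathbf v)M_{\mathbf x}\le P(\mathbf w).\tag{3.6}$$

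Let $\Lambda=D(\mathbf w)/\min(D(\mathbf v),D(\mathbf v'))$ and $G_i=M_iM_{\mathbf v}$. Apply (3.6) to the blocks $\mathbf v$ and $\mathbf v'$ within an occurrence of $\mathbf vi\mathbf v'$, and cancel the matrix of the preceding prefix. This gives
$$\Lambda^{-1}P(\mathbf v)\le G_i^TP(\mathbf v')G_i\le\Lambda P(\mathbf v),\qquad i=0,1 .$$
Therefore $G_1^TP(\mathbf v')G_1\le\Lambda^2G_0^TP(\mathbf v')G_0$. So $G_1G_0^{-1}=M_1M_0^{-1}$ has operator norm at most $\Lambda$ for the inner product $P(\mathbf v')$. It follows that $|\tau(E)|\le2\Lambda$. ∎

Call a word *admissible* for $(\alpha,\eta)$ if it is a block of consecutive letters of some chain. Put $b=10^4$. Call an integer $\ell$ *good* if there are words $\mathbf v,\mathbf v'$ of length $\ell$ such that every admissible word of length $b\ell$ contains both $\mathbf v0\mathbf v'$ and $\mathbf v1\mathbf v'$.

**Lemma 3.7.** *For almost every $(\alpha,\eta)$ there are infinitely many $k$ such that at least half of $1,b,\dots,b^{k-1}$ are good.*

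*Proof.* **Step 1:** (A sufficient condition) Put $\epsilon=1/(100\ell)$ and $Q=5000\ell$. Suppose that

1. $\|j\alpha\|_{\mathbb T}>2\epsilon$ for $1\le j\le2\ell+1$;
2. $\|\eta+j\alpha\|_{\mathbb T}>\epsilon$ for $|j|\le\ell$;
3. $\|j\alpha\|_{\mathbb T}>1/Q$ for $1\le j\le200\ell$.

For $i=0,1,2,3$, the differences $\eta+j\alpha-\beta_i$ are
$$\eta+j\alpha,\qquad j\alpha,\qquad (j+\tfrac12)\alpha-\tfrac12,\qquad (j+\tfrac12)\alpha-1 .$$
Doubling either of the last two gives $(2j+1)\alpha$ modulo $1$. By conditions 1 and 2, for $|j|\le\ell$ all these differences lie farther than $\epsilon$ from $\mathbb Z$, except when $(i,j)=(1,0)$.

Hence all points of $(\eta-\epsilon,\eta+\epsilon)$ have the same $\ell$ preceding letters $\mathbf v$ and the same $\ell$ following letters $\mathbf v'$. Their own letter is $0$ on the left half of this interval and $1$ on the right half.

By Dirichlet's theorem there are coprime $m,q$ with $1\le q\le Q$ and $|q\alpha-m|<1/Q$. Condition 3 gives $q>2/\epsilon$. For $0\le j<q$, the points $j\alpha$ differ from the grid points $jm/q$ by less than $1/q$, all in the same direction. So any $q$ consecutive points of an orbit meet every open arc of length $\epsilon$. Since $q+2\ell\le b\ell$, the integer $\ell$ is good.

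**Step 2:** (Measure estimate) Fix $\eta$ and an interval $I\subset(2\eta,1/2)$. By (3.2), for large $\ell$ the set of $\alpha\in I$ violating one of the three conditions has measure at most
$$(0.08+0.04+0.08)\,|I|+O(\ell^{-1}\log\ell).$$
Let $\mathcal A_k$ be the set of $\alpha$ for which the conditions hold at no fewer than half of $1,b,\dots,b^{k-1}$. Markov's inequality gives $|I\setminus\mathcal A_k|\le(2/5+o(1))|I|$.

Thus $\limsup_k\mathcal A_k$ occupies at least three fifths of every such interval $I$. By the Lebesgue density theorem it has full measure. Fubini's theorem completes the proof. ∎

#### 3.3.3 One small set for almost all frequencies

**Lemma 3.8.** *For every $d>0$ there are a Borel set $Z_0$ with $\dim Z_0<d$ and a number $\delta\in(0,1/10)$, both independent of $(\alpha,\eta)$, such that for almost every $(\alpha,\eta)$,*
$$\nu_K\big(\{E:0<|E-3/2|<\delta\}\setminus Z_0\big)=0 .$$

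*Proof.* Choose $\gamma>2$ with $8/(\gamma-2)<d$. By (3.5), we can choose $\delta$ so that $|\tau(E)|\ge2b^{8\gamma+4}$ whenever $0<|E-3/2|<\delta$.

**Step 1:** (The set) For $k_-<k_+$, the *segment* between $k_-$ and $k_+$ consists of the sites $k_-<j<k_+$, together with the vertices $z_j'$ for which $\omega_j=1$ and $k_-\le j<k_+$. All its outside neighbours lie in the two sites $k_\pm$. The principal submatrix of $K$ on the segment depends only on the word $\omega_{k_-}\cdots\omega_{k_+-1}$.

Let $F_N$ be the set of eigenvalues of all these submatrices with $k_+-k_-\le2N+1$, taken over *all* $z$, $\alpha$ and $\eta$.

The word $\omega_0\cdots\omega_{2N}$ is determined by the signs of
$$z+j\alpha-\beta_i-m,\qquad 0\le j\le2N,\quad 0\le i\le3,\quad 0\le m\le N+1 .$$
These are $O(N^2)$ affine functions of $(z,\alpha,\eta)\in\mathbb R^3$, so they have $O(N^6)$ sign patterns. Each word has $O(N)$ prefixes, and each submatrix has $O(N)$ eigenvalues. Hence $|F_N|=O(N^8)$. Define
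$$Z_0=\{E:\operatorname{dist}(E,F_N)\le N^{2-\gamma}\text{ for infinitely many }N\in\{b,b^2,\dots\}\}.$$
The series $\sum_{N=b^k}N^{8+(2-\gamma)s}$ converges for $s>8/(\gamma-2)$. Therefore $\dim Z_0\le8/(\gamma-2)<d$.

**Step 2:** (Large transfer matrices on both sides) Fix $(\alpha,\eta)$ as in Lemma 3.7, a chain, and $E$ with $0<|E-3/2|<\delta$. Suppose $Kf=Ef$ has a real solution $f\ne0$ on this chain with $|\phi_j|=O(1+|j|)$. By Lemma 3.2 with weights $(1+|j|)^{-2}$, it suffices to prove that every such $E$ lies in $Z_0$. Below, constants may depend on $E$, the chain and $f$, but not on $N$.

Let $D_k$ be the minimum of $D$ over admissible words of length $b^k$. Lemma 3.6 gives $D_{k+1}\ge D_k$ always, and $D_{k+1}\ge b^{8\gamma+4}D_k$ when $b^k$ is good. So for infinitely many $N=b^k$,
$$D_k\ge N^{4\gamma+2}.$$
We consider only these $N$.

Let $Y_j$, $j\in\mathbb Z$, be the transfer matrix of (3.4) from $0$ to $j$. The determinants of $\sum_{j=0}^NY_j^TY_j$ and $\sum_{j=-N}^0Y_j^TY_j$ are $D(\omega_0\cdots\omega_{N-1})$ and $D(\omega_{-N}\cdots\omega_{-1})$. Each is at most $(N+1)^2\max\|Y_j\|^4$, with the maximum over the corresponding range. Hence there are $-N\le j_-\le0\le j_+\le N$ with
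$$\|Y_{j_\pm}\|\ge N^\gamma/2 .$$
In particular $|j_\pm|\to\infty$ as $N\to\infty$.

**Step 3:** (An approximate eigenvector) Let $e_j$ be the first row of $Y_j$, so that $\phi_j=e_j\Phi_0$. By (3.3), the second row is $a_{\omega_j}e_j-t_{\omega_j}(e_j+e_{j+1})$. So there are $k_\pm\in\{j_\pm,j_\pm+1\}$ with $\|e_{k_\pm}\|\ge cN^\gamma$, for a constant $c>0$.

Let $\Phi_0^\pm$ be the orthogonal projection of $\Phi_0$ onto the kernel of $e_{k_\pm}$. Then
$$\|\Phi_0^\pm-\Phi_0\|=\frac{|\phi_{k_\pm}|}{\|e_{k_\pm}\|}=O(N^{1-\gamma}).\tag{3.7}$$
Let $f^\pm$ be the solution with initial vector $\Phi_0^\pm$. By Lemma 3.4 it vanishes on site $k_\pm$.

On the segment between $k_-$ and $k_+$, put $g=f^-$ at vertices of index $j\le0$ and $g=f^+$ at vertices of index $j\ge1$. Let $K'$ be the submatrix on this segment. Adjacent vertices have indices differing by at most one, so $(K'-E)g$ vanishes except at indices $0$ and $1$.

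By (3.7), $g-f=O(N^{1-\gamma})$ at indices $-1,\dots,2$. Hence $\|(K'-E)g\|=O(N^{1-\gamma})$. Also $\|g\|$ is bounded away from zero for large $N$, because $(\phi_0,\phi_1)\ne(0,0)$. As $K'$ is symmetric,
$$\operatorname{dist}(E,F_N)=O(N^{1-\gamma})$$
along our sequence of $N$. Thus $E\in Z_0$. ∎

#### 3.3.4 Proof of Theorem 2.1

Say that a generic configuration $U$ *charges* a Borel set $Z$ if the continuous part of $\mu_A^U$ gives $Z$ positive mass. Removing countably many points from $Z$, such as the atoms of $\mu_A$, does not affect this property.

By (3.1), it therefore suffices to find $Z\subset I$ with $\dim Z<d$ that is charged by a set of $k$-point configurations of positive Lebesgue measure, for some $k$.

*Proof of (a).* Take $Z_0$ and $\delta$ from Lemma 3.8, and a non-empty open interval $J\subset I\cap(3/2,3/2+\delta)$. Let $Z=Z_0\cap J$. By Lemmas 3.5 and 3.8, for almost every $(\alpha,\eta)$ with $\alpha<\alpha_0$, the measure $\nu_K$ has no atom in $J$ and
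$$\nu_K(Z)=\nu_K(J)>0 .$$
The corresponding generic configurations of Lemma 3.3 charge $Z$. They form a set of positive Lebesgue measure, even if $h$ is required to be arbitrarily small. This proves (a).

*Proof of (b).* Let $\mathcal G$ be the set of $E>0$ with the following property. For all $d,s>0$, every neighbourhood of $E$ contains a Borel set of dimension less than $d$ that is charged, for the pattern $H$, by a positive-measure set of configurations $U\subset(-s,s)$.

The set $\mathcal G$ is closed in $(0,\infty)$, and it contains $3/2$ by the proof of (a). It suffices to show that $\mathcal G=(0,\infty)$.

**Step 1:** (Two maps preserve $\mathcal G$) Let $\varphi(x)=x+1/x-2$, a diffeomorphism from $(0,1)$ onto $(0,\infty)$. We claim that
$$E\in\mathcal G\ \Longrightarrow\ E+1\in\mathcal G\ \text{ and }\ \varphi^{-1}(E)\in\mathcal G .\tag{3.8}$$

Let $U\subset(-s,s)$ with $4s<\min(1,y)$. Its kernel $\mathbf B$ is supported in $(0,s)^2$. Take $u,v\in(3s,4s)$.

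Adding $u$ to $U$ attaches a new row $u-z$ to each column $z<s$. Adding $-v$ attaches a new column $v-x$ to each row $x<s$. These new rows and columns lie beyond $2s>\max(u,v)/2$, so they contain no other ones. Also $s<\min(u,v)/2$, so the old rows and columns receive no further ones.

Up to relabelling, the kernels of $U\cup\{u\}$ and $U\cup\{u,-v\}$ thus have the respective direct summands
$$\begin{pmatrix}\mathbf B\\ \mathrm{Id}\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\mathbf B&\mathrm{Id}\\ \mathrm{Id}&0\end{pmatrix}.$$
For large $n$ the same holds for the finite matrices of Lemma 3.1, with $\mathbf B$ replaced by the top left $\lfloor sn\rfloor\times\lfloor sn\rfloor$ block.

Take a singular value decomposition of that block. Each squared singular value $E>0$ produces the squared singular value $E+1$ in the first summand. In the second it produces the two roots of $x+1/x=E+2$, one of which is $\varphi^{-1}(E)$.

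Let $n\to\infty$. For generic configurations, $\mu_H^{U\cup\{u\}}$ and $\mu_H^{U\cup\{u,-v\}}$ dominate the images of $\mu_H^U|_{(0,\infty)}$ under $E\mapsto E+1$ and $\varphi^{-1}$ respectively. Both maps preserve Hausdorff dimension and continuity of measures. Since $s$ can be arbitrarily small, (3.8) follows.

**Step 2:** (There are no gaps) Call a non-empty open interval in $(0,\infty)\setminus\mathcal G$ a *gap*. A gap contains no integer. Otherwise (3.8) would make some $(0,\epsilon)$ a gap, and then $(\varphi(\epsilon),\infty)$ too. This is impossible because $3/2+m\in\mathcal G$ for all integers $m\ge0$.

Suppose a gap exists. By (3.8) there is then a gap $J\subset(0,1)$. Moreover, $\Gamma(x)=\varphi(x)\bmod1$ maps each gap in $(0,1)$ diffeomorphically onto another gap in $(0,1)$.

For $x\le3/5$ we have $|\Gamma'(x)|=x^{-2}-1\ge16/9$. For $x>3/5$ we have $\Gamma(x)=(1-x)^2/x<4/15$, and so
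$$|(\Gamma\circ\Gamma)'(x)|\ge\frac{1-x^2}{x^2}\cdot\frac1{2\Gamma(x)^2}=\frac{1+x}{2(1-x)^3}>\Big(\frac{16}9\Big)^2 .$$
Hence the iterates satisfy $|(\Gamma^m)'|+|(\Gamma^{m+1})'|\ge(16/9)^m$ on $J$. Integration gives $2\ge(16/9)^m|J|$ for all $m$, a contradiction. This proves (b).

Finally, a set of dimension less than $1$ is Lebesgue null. Taking $d=1$ gives the last assertion of the theorem. ∎

## 4. Details for the other $S_A$ matrices

### 4.1 Preliminaries

Here the null set may depend on the configuration, so a known theorem applies. It is Theorem 6.4 of Beckus and Pogorzelski [3], combined with the uniformity theorem of Damanik and Lenz [11].

**Result 4.1.** *Let $\Omega$ be a minimal, uniquely ergodic, aperiodic subshift over a finite subset of $(0,\infty)\times\mathbb R$. Suppose that for some $c>0$ and infinitely many $\ell$, every word of length $\ell$ occurring in $\Omega$ has frequency at least $c/\ell$. Then the Jacobi matrices whose off-diagonal and diagonal entries are given by elements of $\Omega$ have a common spectrum of Lebesgue measure zero.*

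The following consequence is a variant of results on codings of rotations in [12].

**Lemma 4.1.** *Fix a finite set $\Xi\subset\mathbb R/\mathbb Z$. For almost every $\alpha$ the following holds. Let $t>0$ and $q$ be right-continuous step functions on $\mathbb R/\mathbb Z$, with jumps in $\Xi+\mathbb Z\alpha$ and with $t$ non-constant. Put*
$$\mathcal Jf(z)=t(z)f(z+\alpha)+t(z-\alpha)f(z-\alpha)+q(z)f(z).$$
*Then $\nu_{\mathcal J}$ has no atoms and is supported on a compact null set.*

*Proof.* For irrational $\alpha$, the sequences $(t,q)(z+j\alpha)$ generate a minimal, uniquely ergodic subshift. It is aperiodic because $t$ is non-constant and every non-zero multiple of $\alpha$ has a dense orbit.

The set of $\alpha\in(0,1)$ such that $\|\xi-\xi'+j\alpha\|_{\mathbb T}\le c/\ell$ for some $\xi,\xi'\in\Xi$ and $0<|j|\le2\ell$ has measure at most $8c|\Xi|^2$. By Fatou's lemma, for almost every $\alpha$ there is $c>0$ such that $\alpha$ avoids this set for infinitely many $\ell$.

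For large such $\ell$, distinct points among the first $\ell$ preimages of the jumps are at least $c/\ell$ apart. The word of length $\ell$ is constant on the arcs between them, so each word has frequency at least $c/\ell$. Result 4.1 now applies. Atoms are excluded as in Lemma 3.5(i). ∎

### 4.2 Proof of Theorem 2.2

Reversing the columns turns kernels of $R^{(s)}$ into kernels of $C$, and kernels of $H^{(s)}$ into kernels of $T$. So we treat only $C$, $T^{(s)}$ and $T$. For (a), we exhibit in each case an open set of configurations, almost all of which have the required property.

**Case (i).** Let $U=\{u,u+\alpha\}\subset(0,1)$, and rotate the column labels by $-u$. The number of rows congruent to $z\in[0,1)$ modulo $1$ is
$$t(z)=\lfloor y\rfloor+\mathbf 1\{z<y-\lfloor y\rfloor\}.$$
Then $\mathbf A^T\mathbf A=\mathcal J$, with $q(z)=t(z)+t(z-\alpha)$. The function $t$ is positive and non-constant, so Lemma 4.1 applies with $\Xi=\{0,y\}$.

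**A reduction for (ii) and (iii).** Let $0<\eta<\alpha<1/2$ and $\kappa\in\{0,1\}$. Consider a symmetric matrix $\widetilde K$ on $[0,1+\eta)$ whose only off-diagonal entries are $1$ at distances $\alpha$ and $1-\alpha$, and $\kappa$ at distance $1$. Suppose its diagonal is a step function $q_0$ satisfying
$$q_0(z)=q_0(1+z)\qquad(0\le z<\eta).\tag{4.1}$$

For $z<\eta$, the vertices $z$ and $1+z$ have the same other neighbours, namely $z+\alpha$ and $z+1-\alpha$. So $\delta_z-\delta_{1+z}$ is an eigenvector with eigenvalue $q_0(z)-\kappa$. On the orthogonal complement of these vectors, $\widetilde K$ is the operator $\mathcal J$ with
$$t(z)=\sqrt{m(z)m(z+\alpha)},\qquad q=q_0+\kappa(m-1),\qquad m=1+\mathbf 1_{[0,\eta)} .$$
Hence $\nu_{\widetilde K}$ is $\nu_{\mathcal J}$ plus finitely many atoms. Also $t$ is non-constant, because $2\eta<1$.

**Case (ii).** Take $U=\{\alpha/(1+\eta),\,(1-\alpha)/(1+\eta)\}$. After rescaling, $\mathbf A=\widetilde K$ with $q_0=0$ and $\kappa=0$. Apply Lemma 4.1 with $\Xi=\{0,\eta\}$. The conclusion passes to $\mathbf A\mathbf A^T=\widetilde K^2$.

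**Case (iii).** By transposing we may assume $y<1$. Put $h=y/(1+\eta)$ and $s=1/h-1-\eta>0$. For $0<c<s$ take
$$U=-h\,\{c-\alpha,\ c,\ c+1-\alpha\}.$$
In units of $h$, the rows form $(0,1+\eta)$. Row $x$ has ones in those of the columns $x+c-\alpha$, $x+c$ and $x+c+1-\alpha$ that lie in $(0,1/h)$. The middle column always does.

Two rows at distance $\alpha$, $1-\alpha$ or $1$ share exactly one column, which is the middle column of one of them or of a row between them. So $\mathbf A\mathbf A^T$ has the form $\widetilde K$, with $\kappa=1$ and
$$q_0(x)=1+\mathbf 1\{x\ge\alpha-c\}+\mathbf 1\{x<s-c+\eta+\alpha\}.$$

It remains to arrange (4.1).

- If $y\le1/2$, then $s>1$. Take $\alpha<c<s-1+\alpha$. Both sides of (4.1) equal $3$.
- If $1/2<y<1$, take $\eta$ so small that $s<1-2\eta$, and take $\max(0,s-1+\alpha+\eta)<c<\min(s,\alpha-\eta)$. Both sides equal $2$.

In either case the permitted $(\alpha,\eta,c)$ parametrise a non-empty open set of configurations. The set $\Xi=\{0,\eta,-c,s-c+\eta\}$ does not depend on $\alpha$. Lemma 4.1 and Fubini's theorem complete the proof of (a).

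**Proof of (b).** Let $U$ be generic, with $k$ points in $(0,1)$. For integer $y$, we have $\mathbf A^T\mathbf A=y\,|V_1+\dots+V_k|^2$, where the $V_i$ are the rotations by these points. By genericity, their joint spectral measure at any $\delta_z$ is Haar measure on the $k$-torus.

Hence $\nu_{\mathbf A^T\mathbf A}$ is the law of $y\,|e^{\mathrm i\theta_1}+\dots+e^{\mathrm i\theta_k}|^2$ with independent uniform angles, as in the square case [2, 4]. This is a point mass at $0$ or $y$ when $k\le1$. When $k\ge2$ it has a density, as one sees by conditioning on all angles but one. So $\mu_A^{\mathcal U}$ almost surely, and its mean $\mu_A$, are absolutely continuous off $\{0,y\}$. ∎

## 5. Appendix

**Proof of Lemma 3.1.** The bipartite graph of $A$ has bounded degrees. So it suffices to compare moments, that is, numbers of closed walks of each fixed length.

Every edge of the kernel is given by one of finitely many rules $z=\pm x\pm u_r+m$, with $m\in\mathbb Z$. Each rule is valid on an interval of $x$, and the sign of $x$ depends only on the pattern. The edges of $A$ are given by the corresponding rules $j=\pm i\pm l_r+mn$, with $2$ added for $R$ and $R^{(s)}$. Their intervals of validity, divided by $n$, converge to those of the kernel.

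Fix a sequence of an even number of rules, used alternately forwards and backwards. It moves a row $x$ by $m_0+\sum m_ru_r$ and a row $i$ by $m_0n+\sum m_rl_r$, with the same integers $m_r$. By genericity, for large $n$ either displacement vanishes exactly when all the $m_r$ vanish. The number of valid starting rows, divided by $n$, converges to the length of the interval of valid starting points $x$.

Summing over sequences gives $(p/n)\mu_{AA^T}\to\nu_{\mathbf A\mathbf A^T}$. Starting from columns gives $\mu_{A^TA}\to\nu_{\mathbf A^T\mathbf A}$. The two limits agree on $(0,\infty)$ because $AA^T$ and $A^TA$ have the same non-zero eigenvalues. ∎

**Proof of Lemma 3.2.** Let $\rho=\sum_vc_v\rho_v$. Let $F_{vv'}(E)$ be the density, with respect to $\rho$, of the spectral measure of the pair $(\delta_v,\delta_{v'})$. For $\rho$-almost every $E$, the real matrix $F(E)$ is positive semidefinite and satisfies
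$$KF=EF,\qquad \sum_vc_vF_{vv}=1 .$$
Choose $v'$ with $F_{v'v'}>0$ and put $f(v)=F_{vv'}$. Then $f\neq0$, $Kf=Ef$, and $f(v)^2\le F_{vv}F_{v'v'}\le(c_vc_{v'})^{-1}$. Every $\rho_w$ is absolutely continuous with respect to $\rho$, which completes the proof. ∎
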